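# Derandomizing BPP if and only if a Shrinking Function is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that $\mathrm{pr}\mathcal{BPP}=\mathrm{pr}\mathcal{P}$ if and only if, for some $\gamma>0$, there is a polynomial-time function from $n$ bits to $n^{1-\gamma}$ bits that is hard on almost all inputs for probabilistic time $n^c$, where $c$ is an absolute constant. The function need not have small depth, be self-reducible, or withstand leakage. The same construction characterizes derandomization on samplable inputs. We also show that no black-box construction of this kind exists for $(1+\gamma)n$ output bits.

## 1 Introduction

Lower bounds for circuits yield deterministic simulations of probabilistic algorithms [NW94, IW97]. It has long been asked how much of this can be obtained from lower bounds for *uniform* algorithms. Impagliazzo and Wigderson [IW98] derandomized $\mathcal{BPP}$ assuming $\mathcal{EXP}\neq\mathcal{BPP}$. Köbler, Lindner and Schuler [KLS99] derandomized $\mathcal{RP}$ assuming that circuits cannot be learned with membership queries. Both simulations take subexponential time and are correct only on average, for infinitely many input lengths. Faster average-case simulations follow from hard functions of small space or depth [TV07, CRT22].

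Chen and Tell [CT21] obtained the full conclusion $\mathrm{pr}\mathcal{BPP}=\mathrm{pr}\mathcal{P}$ from a length-preserving function that is hard on almost all inputs and has logspace-uniform circuits of polynomial size and depth $n^2$. They showed that this hypothesis, without the restriction on the circuits, is also necessary, and left open whether the restriction can be removed. A similar depth requirement appears in [LORS24]. The known exact characterizations use other kinds of hypotheses: targeted generators [Gol11], hardness of Kolmogorov complexity [LP22], hardness in the presence of leakage [LP23], or efficient refuters [Kor22, CTW23].

In this paper we remove the restriction for every function that shrinks its input from $n$ to $n^{1-\gamma}$ bits, and so obtain an equivalence. Diagonalization provides shrinking polynomial-time functions that no *deterministic* $O(n^c)$-time algorithm computes on more than finitely many inputs. Our theorem says that $\mathrm{pr}\mathcal{BPP}=\mathrm{pr}\mathcal{P}$ holds exactly if this hierarchy theorem remains true when the faster algorithm may toss coins. We also characterize the polynomial-time version of the approximations considered in [KLS99]. The exponent $1$ in the output length is best possible for black-box constructions of our kind, since we rule these out for $(1+\gamma)n$ output bits. The case of exactly $n$ output bits, in which the question of [CT21] was phrased, lies between the two results and remains open.

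As [KLS99] makes explicit, a test that breaks the Nisan–Wigderson generator gives a learning algorithm for the hard function, and somebody has to answer its membership queries. They are answered by the target concept in [KLS99], by self-reduction in [IW98], by the preceding layer of a circuit in [CT21], and by the leakage in [LP23]. We use a different generator, whose learning algorithm asks no queries. It builds a table of pseudorandom strings one column at a time, and obtains each column by applying the hard function *to the table built so far*. All that the learner needs is then contained in its input. Only a few codewords would be bad choices for the next column, and the hard function diagonalizes against them one by one.

Several ingredients are known. Proceeding bit by bit goes back to Yao [Yao82], and diagonalization against predictors is used in [GW00, LPT24]. List decoding is applied to hard functions in [GL89], and to algorithms that exclude a single answer in [Siv99]. Our choice among several thresholds resembles the rounding in [SZ99]. The direction from derandomization to hardness is the argument of [CT21].

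## 2 Preliminaries

**Probability.** We write $Y\in_{\mathcal U}\{0,1\}^m$ for a uniformly distributed string. An ensemble $D$ of distributions $D_n$ on $\{0,1\}^n$ is *samplable* if $D_n$ can be generated from fair coins in time polynomial in $n$. A function of $n$ is *negligible* if, for every positive polynomial $p$, it is below $1/p(n)$ for almost all $n$. For $u,v\in\mathbb R^S$ we put $\langle u,v\rangle=\frac1S\sum_r u_rv_r$. Logarithms are binary.

**Promise problems.** A *promise problem* $\Pi$ is a pair of disjoint sets $\Pi_0,\Pi_1$ of strings. It belongs to $\mathrm{pr}\mathcal{BPP}$ if some probabilistic polynomial-time algorithm outputs $b$ with probability at least $2/3$ on every $z\in\Pi_b$, for $b=0,1$. A deterministic machine $M$ with one output bit *errs* on $z$ if $z\in\Pi_b$ and $M(z)\ne b$. The problem belongs to $\mathrm{pr}\mathcal P$ if some polynomial-time machine never errs. In particular, $\mathrm{pr}\mathcal{BPP}=\mathrm{pr}\mathcal P$ implies $\mathcal{BPP}=\mathcal{RP}=\mathcal P$.

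**Definition** (cf. [IW98, KLS99]). A promise problem has *polynomial-time approximations* if there is a deterministic polynomial-time machine that errs with negligible probability under every samplable ensemble.

**Hardness.** A function $f:\{0,1\}^*\to\{0,1\}^*$ is *shrinking* if there is a $\gamma>0$ such that $|f(x)|\le|x|^{1-\gamma}$ for almost all $x$. A probabilistic algorithm $A$ *computes $f$ at $x$* if $\Pr(A(x)=f(x))\ge2/3$.

**Definition** (cf. [CT21]). A function $f$ is *$n^c$-hard on almost all inputs* if every probabilistic $O(n^c)$-time algorithm computes $f$ at only finitely many inputs. It is *$n^c$-hard on samplable inputs* if, for every such algorithm, the set of inputs at which it computes $f$ has negligible probability under every samplable ensemble.

**List decoding.** We use one published algorithm.

**Theorem 1** ([GS99]). *Given a finite field $F$, a set $T\subseteq F\times F$, and integers $K\ge1$ and $t>\sqrt{K|T|}$, one can list all polynomials of degree at most $K$ whose graph contains at least $t$ points of $T$, in time polynomial in $|F|$ and $K$.*

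## 3 Derandomization of $\mathcal{BPP}$

Our main result is the following equivalence.

**Theorem 2.** *There is a constant $c$ for which the following are equivalent:*

1. $\mathrm{pr}\mathcal{BPP}=\mathrm{pr}\mathcal P$.
2. *Some shrinking polynomial-time function is $n^c$-hard on almost all inputs.*
3. *For every $a$, some polynomial-time function with $\lceil\log n\rceil$ output bits is $n^a$-hard on almost all inputs.*

We begin with a standard form of the Johnson bound.

**Lemma 3.** *Let $\theta>0$, $u_1,\dots,u_N\in\{-1,1\}^S$ and $v\in[-1,1]^S$. If $|\langle u_i,v\rangle|\ge\theta$ for all $i$, and $|\langle u_i,u_j\rangle|\le\theta^2/2$ for all $i\neq j$, then $N\le2/\theta^2$.*

*Proof.* Change signs so that $\langle u_i,v\rangle\ge\theta$ for all $i$, and let $u=\sum_iu_i$. Then
$$N^2\theta^2\le\langle u,v\rangle^2\le\langle u,u\rangle\le N+N^2\theta^2/2. \qquad\square$$

The next lemma is a routine concatenation of a Reed–Solomon code with a small-bias code in the manner of [AGHP92]. We give the proof because two features are essential: the length is nearly linear in $K$, and the list size does not depend on $K$.

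**Lemma 4.** *For all integers $K\ge1$ and $1/\epsilon\ge2$ there is a map $E:\{0,1\}^K\to\{-1,1\}^S$, computable in time polynomial in $K$ and $1/\epsilon$, with*
$$K\le S=O\big(K\epsilon^{-8}\log^2(K/\epsilon)\big)$$
*and the following property. For every $v\in[-1,1]^S$, at most $2/\epsilon^2$ strings $w$ satisfy $|\langle E(w),v\rangle|\ge\epsilon$. For rational $v$, these strings can be listed in time polynomial in $K$, $1/\epsilon$ and the length of $v$.*

*Proof.* Let $q$ be the least power of two with $q\ge64K/\epsilon^4$, and let $F=\mathrm{GF}(q)$. Let $h$ be least with $2^h\ge8\epsilon^{-2}\log q$. Regard each $\alpha\in F$ as a polynomial over $\mathrm{GF}(2)$ of degree less than $\log q$, and define
$$I(\alpha)=\big((-1)^{\alpha(\xi)\cdot\zeta}\big)_{\xi,\zeta\in\mathrm{GF}(2^h)},$$
where the dot is the inner product of $h$-bit vectors. For $\alpha\ne\alpha'$ we have
$$0\le\langle I(\alpha),I(\alpha')\rangle=\Pr_\xi\big(\alpha(\xi)=\alpha'(\xi)\big)\le\epsilon^2/8.$$

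Let $P_w$ be the polynomial over $F$ of degree less than $K$ whose coefficients are the bits of $w$. Let $E(w)$ be the concatenation of the vectors $I(P_w(\beta))$ for $\beta\in F$. Its length $S=q4^h$ is as claimed. For $w\ne w'$,
$$0\le\langle E(w),E(w')\rangle\le K/q+\epsilon^2/8\le\epsilon^2/2,$$
so Lemma 3 gives the bound on the number of strings.

To list them, split $v$ into the corresponding pieces $v_\beta$, and compute by exhaustive search
$$T=\{(\beta,\alpha):|\langle I(\alpha),v_\beta\rangle|\ge\epsilon/2\}.$$
By Lemma 3, $|T|\le8q/\epsilon^2$. If $|\langle E(w),v\rangle|\ge\epsilon$, then by averaging, the graph of $P_w$ contains at least $\epsilon q/2$ points of $T$. Since
$$(\epsilon q/2)^2\ge16Kq/\epsilon^2>K|T|,$$
the algorithm of Theorem 1 finds $P_w$. It remains to test each polynomial that it returns. □

Our learner will know $v$ only approximately, but must obtain the same list in most of its runs. For this purpose put
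$$L=2/\epsilon^2,\qquad\tau=\frac{\epsilon}{4L+4},\qquad\theta_g=\epsilon+(4g-2)\tau\quad(1\le g\le L+1),$$
and let
$$W_g(v)=\{w:|\langle E(w),v\rangle|\ge\theta_g\}.$$
We have $\epsilon<\theta_g<2\epsilon$. Hence $|W_g(v)|\le L$, and for rational $v$ the set $W_g(v)$ can be computed by Lemma 4.

**Lemma 5.** *For every $v\in[-1,1]^S$ there is an index $g$ such that $W_g(v')=W_g(v)$ for all $v'\in[-1,1]^S$ with $\max_r|v_r-v'_r|\le\tau$.*

*Proof.* The $L+1$ intervals $(\theta_g-2\tau,\theta_g+2\tau)$ are disjoint and lie above $\epsilon$. By Lemma 4, one of them contains none of the numbers $|\langle E(w),v\rangle|$. Replacing $v$ by $v'$ changes each of these numbers by at most $\tau$, so none of them crosses the midpoint of that interval. □

We can now construct the generator. The following lemma makes no assumption on $f$. We write $|C|$ for the length of the description of a circuit $C$.

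**Lemma 6.** *There are a constant $c_0$, a deterministic polynomial-time oracle algorithm $G$, and a probabilistic polynomial-time algorithm $A$ with the following property. Let $C$ be a boolean circuit with $m\ge2$ inputs, let $k\ge1$ and*
$$n\ge c_0\big(|C|+km^{25}\log^2(km)\big),\tag{1}$$
*and let $f:\{0,1\}^n\to\{0,1\}^k$. Then $G^f(C,1^k,1^n)$ asks at most $n$ queries and outputs strings $y_1,\dots,y_S\in\{0,1\}^m$. Unless $A$ computes $f$ at one of these queries, we have for $Y\in_{\mathcal U}\{0,1\}^m$*
$$\Big|\frac1S\sum_{r=1}^SC(y_r)-\Pr(C(Y)=1)\Big|\le\frac1m.$$

*Proof.* Let $\epsilon=1/(2m^2)$, so that $L=8m^4$. Let $K=L(L+1)k$, and take the code $E$ of Lemma 4. Its length is $S=O(km^{24}\log^2(km))$. We divide a string $w\in\{0,1\}^K$ into blocks $w[g,j]$ of $k$ bits each, where $1\le g\le L+1$ and $1\le j\le L$.

A *table of width $i$* is a sequence $H=(y_1,\dots,y_S)$ of strings of length $i$. For $i<m$, let $x(H,g,j)$ be an encoding of $(C,k,i,H,g,j)$, padded to length $n$. The encoding needs $O(|C|+mS)$ bits, so by (1) it fits if $c_0$ is large enough. The generator $G$ works as follows.

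> Start with the table $H$ of width $0$ and repeat the following $m$ times. Query $f$ to form the string $w$ with blocks
> $$w[g,j]=f(x(H,g,j)).$$
> For each $r$, append to row $r$ of $H$ the bit $0$ if $E(w)_r=1$, and the bit $1$ otherwise. After the last round, output the rows of $H$.

It runs in polynomial time and asks $mL(L+1)\le mS\le n$ queries.

For a string $y$ of length at most $m$, let $\pi(y)$ be the probability that $C$ accepts a uniformly random extension of $y$ to length $m$. Let $\pi(H)$ be the average of $\pi$ over the rows of $H$. For a table of width less than $m$, define $v^H\in[-1,1]^S$ by
$$v^H_r=\tfrac12\big(\pi(y_r0)-\pi(y_r1)\big).$$
Then $\pi(y_r0)=\pi(y_r)+v_r^H$ and $\pi(y_r1)=\pi(y_r)-v_r^H$. Thus a round that turns $H$ into $H'$ by means of $w$ satisfies
$$\pi(H')-\pi(H)=\langle E(w),v^H\rangle.\tag{2}$$

The algorithm $A$ has no access to $f$. It halts at once unless its input is a correct encoding satisfying (1), and otherwise proceeds as follows.

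> On input $x(H,g,j)$, estimate each $v_r^H$ by evaluating $C$ on $O(\tau^{-2}\log S)$ random extensions of $y_r0$ and of $y_r1$. Call the resulting vector $v'$. Compute $W_g(v')$ and sort it lexicographically. If it has a $j$-th element $w'$, output the block $w'[g,j]$. Otherwise output $0^k$.

Since $K\le S\le n$ and $1/\tau=O(m^6)$, the running time is bounded by a fixed polynomial in $n$. By Hoeffding's inequality and a union bound, $\max_r|v'_r-v^H_r|\le\tau$ holds with probability at least $2/3$.

Suppose that in some round, with table $H$ and string $w$, we have $|\langle E(w),v^H\rangle|>2\epsilon$. Let $g$ be the index that Lemma 5 provides for $v^H$. As $\theta_g<2\epsilon$, the string $w$ belongs to $W_g(v^H)$. It is therefore the $j$-th element of this set for some $j\le L$. On input $x(H,g,j)$, with probability at least $2/3$ the algorithm $A$ obtains $W_g(v')=W_g(v^H)$ and outputs
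$$w[g,j]=f(x(H,g,j)).$$
So $A$ computes $f$ at one of the queries of $G$.

If there is no such round, then by (2) each round changes $\pi(H)$ by at most $2\epsilon=1/m^2$. The initial value of $\pi(H)$ is $\Pr(C(Y)=1)$, and its value after $m$ rounds is $\frac1S\sum_rC(y_r)$. □

Fix an integer $c\ge1$ such that $A$ runs in time $O(n^c)$. This is the constant in Theorem 2 and in the results below.

*Proof of Theorem 2.* Statement 3 implies statement 2. The other two implications rest on the following claims, which we state so that they can be used again.

**Claim 1.** *Let $\Pi\in\mathrm{pr}\mathcal{BPP}$ and $\gamma>0$. There are a deterministic polynomial-time oracle machine $M$ and a probabilistic $O(n^c)$-time algorithm $A'$ such that the following holds whenever $|f(x)|\le|x|^{1-\gamma}$ for almost all $x$. On an input $z$ of sufficiently large length $\ell$, the machine $M^f$ asks at most $n(\ell)$ queries, all of length $n(\ell)$, where $n(\ell)\ge\ell$ is a power of two. If $M^f$ errs on $z$, then $A'$ computes $f$ at one of these queries.*

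*Proof.* We may assume $\gamma=1/d$ for an integer $d$. Let $C_z$ be a circuit that computes the answer of the probabilistic algorithm for $\Pi$ on $z$ from its $m\ge7$ coins. Let $s$ be a polynomial in $\ell$ that bounds $\ell$, $m$ and $|C_z|$. Put
$$n=n(\ell)=2^{27d\lceil\log s\rceil},\qquad k=n^{1-\gamma}+1.$$
Then $k\le2n/s^{27}$ and $\log(km)=O(\log s)$, so (1) holds for large $\ell$.

Pad the values of $f$ to length $k$ by setting $f'(x)=f(x)10\cdots0$. The machine $M^f$ runs $G^{f'}(C_z,1^k,1^n)$ and outputs the majority value of $C_z$ on the resulting strings. Since $1/m<1/6$, Lemma 6 shows that $M^f$ can err only if $A$ computes $f'$ at one of the queries. The algorithm $A'$ runs $A$ and removes the padding. □

**Claim 2** (cf. [CT21]). *For every $a$ there is a problem $\Pi^a\in\mathrm{pr}\mathcal{BPP}$ with the following property. For a deterministic machine $M$ and $|x|=n$, let $f_M(x)$ consist of the bits*
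$$1-M(x1^i0^{n-i}),\qquad i=1,\dots,\lceil\log n\rceil.$$
*For every probabilistic $O(n^a)$-time algorithm $B$ there is an $i$ such that, for almost all $x$, if $B$ computes $f_M$ at $x$, then $M$ errs on the instance $x1^i0^{n-i}$ of $\Pi^a$.*

*Proof.* We may assume that $a$ is an integer. Let $B_1,B_2,\dots$ be a standard enumeration of probabilistic machines. Put $x1^i0^{n-i}$ into $\Pi^a_b$ if, with probability at least $2/3$, the machine $B_i$ halts on $x$ within $n^{a+1}$ steps with an output whose $i$-th bit is $b$. Simulation shows that $\Pi^a\in\mathrm{pr}\mathcal{BPP}$.

Let $B=B_i$. For large $n$ we have $i\le\log n$, and $B$ meets the time bound. If $B$ computes $f_M$ at $x$, then $x1^i0^{n-i}\in\Pi^a_b$ for $b=1-M(x1^i0^{n-i})$. □

Now let $f$ be as in statement 2, and let $\Pi\in\mathrm{pr}\mathcal{BPP}$. The machine $M^f$ of Claim 1 can be simulated in polynomial time. Since $A'$ computes $f$ at only finitely many inputs and $n(\ell)\ge\ell$, the machine errs on only finitely many $z$. These can be stored in a table, which proves statement 1.

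Finally, assume statement 1, and let $M$ be a polynomial-time machine that never errs on $\Pi^a$. By Claim 2, the function $f_M$ satisfies statement 3. □

Both claims relate errors on individual inputs, so they also give a characterization on average.

**Theorem 7.** *Every problem in $\mathrm{pr}\mathcal{BPP}$ has polynomial-time approximations if and only if some shrinking polynomial-time function is $n^c$-hard on samplable inputs.*

*Proof.* Let $f$ be such a function, let $\Pi\in\mathrm{pr}\mathcal{BPP}$, and take $M$ and $A'$ from Claim 1. Suppose that $M^f$ errs with probability at least $1/p(\ell)$ under $D_\ell$ for infinitely many $\ell$, where $D$ is samplable and $p$ is an increasing polynomial. Define $D'_n$ as follows.

> If $n$ is a power of two, choose $\ell$ and $j$ uniformly from $\{1,\dots,n\}$. If $n(\ell)=n$, draw $z$ from $D_\ell$ and output the $j$-th query of $M^f$ on $z$, provided that it exists. In all other cases output $0^n$.

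This ensemble is samplable because $f$ is computable in polynomial time. For infinitely many $n$ it yields, with probability at least $1/(n^2p(n))$, an input at which $A'$ computes $f$. This contradicts the hardness of $f$.

Conversely, let $M$ approximate $\Pi^c$. If $X$ is drawn from a samplable ensemble and $i$ is fixed, then $X1^i0^{n-i}$ is samplable as well, so $M$ errs on it with negligible probability. By Claim 2, $f_M$ is $n^c$-hard on samplable inputs. □

In Claim 1 the query length is bounded by a polynomial that depends only on $\Pi$ and $\gamma$. In Claim 2 the machine $M$ is run on inputs of length $2n$. The proof of Theorem 2 therefore also applies to subexponential time.

**Corollary 8.** *Every problem in $\mathrm{pr}\mathcal{BPP}$ can be solved deterministically in time $O(2^{n^\delta})$ for all $\delta>0$ if and only if, for all $\delta>0$, some function with at most $\sqrt n$ output bits is computable in time $O(2^{n^\delta})$ and is $n^c$-hard on almost all inputs.*

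The hypothesis can also be expressed as non-learnability. A *teacher* is a function $T:\{0,1\}^*\to\{0,1\}$. Starting from a history $x$, it produces the labels $b_1=T(x)$, $b_2=T(xb_1)$, and so on. A probabilistic learner $B$ makes a *mistake* at history $u$ if $\Pr(B(u)=T(u))<2/3$.

**Corollary 9.** *$\mathrm{pr}\mathcal{BPP}=\mathrm{pr}\mathcal P$ if and only if there is a polynomial-time teacher such that every $O(n^c)$-time learner, for almost all $x$, makes at least one mistake on the first $\lfloor\sqrt{|x|}\rfloor$ labels produced from $x$.*

*Proof.* Given such a teacher, let $f(x)$ consist of these labels, and take $A'$ from Claim 1. Define a learner as follows. On history $u$, let $n$ be the largest power of two with $n\le|u|$, run $A'$ on the first $n$ bits of $u$, and output bit $|u|-n+1$ of the result. If $|x|$ is a power of two and $A'$ computes $f$ at $x$, this learner makes no mistake on the labels in $f(x)$. So there are only finitely many such $x$, and Claim 1 gives the derandomization.

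Conversely, let $2^i$ be the largest power of two dividing $|u|$. If $\mathrm{pr}\mathcal{BPP}=\mathrm{pr}\mathcal P$, a teacher can find in polynomial time a bit that $B_i(u)$, stopped after $|u|^{c+1}$ steps, outputs with probability less than $2/3$. (For $i=0$ any label will do.) If $B_i$ runs in time $O(n^c)$, then on long histories it makes a mistake in any $2^{i+1}$ consecutive trials. □

Our last corollary concerns the problem of avoiding heavy elements, for which [LORS24] derived $\mathcal{BPP}=\mathcal P$ from algorithms of small depth. For samplers given as circuits, no bound on the depth is needed.

**Corollary 10.** *There is a constant $a$ such that $\mathrm{pr}\mathcal{BPP}=\mathrm{pr}\mathcal P$ if and only if the following can be done in deterministic polynomial time. Given a circuit of size at most $k^a$ with $k$ outputs, find a $k$-bit string that it outputs on less than $2/3$ of its inputs.*

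*Proof.* If $\mathrm{pr}\mathcal{BPP}=\mathrm{pr}\mathcal P$, find a value that the first output bit takes with probability less than $2/3$, and extend it arbitrarily.

Conversely, for $|x|=k^2$, consider the circuit that computes $A(x)$ from the coins of $A$, with the output cut or padded to $k$ bits. It has size $O(k^{4c})$. Take $a=4c+1$, and let $f(x)$ be the string found for this circuit. For large $k$, the algorithm $A$ computes $f$ at no input of length $k^2$. Now apply Lemma 6 to the circuit $C_z$ of Claim 1, with $k=s^{27}$ and $n=k^2$. □

## 4 Necessity of a bound on the output length

Lemma 6 uses $f$ and $C$ as black boxes. We may omit $C$ from the queries and give it to $A$ as an oracle, and then $G$ does not look at $C$ at all. We now show that no such pair of algorithms exists once $f$ stretches its input by a constant factor. This holds even if the generator is only required to hit $C$, and even if only queries are counted. The theorem does not cover reductions that use several input lengths or, like that of [CT21], the computation of $f$. Other limits on uniform black-box reductions appear in [TV07, GV08].

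**Theorem 11.** *For every $\gamma>0$ there is a constant $c_1$ such that the following holds for all $t\ge2$, all $m,n\ge c_1\log^2t$ and all $k\ge(1+\gamma)n$. Let $G$ be a deterministic algorithm that asks at most $t$ queries to an oracle $f:\{0,1\}^n\to\{0,1\}^k$ and outputs at most $t$ strings of length $m$. Let $A$ be a probabilistic algorithm that asks at most $t$ queries to an oracle $C:\{0,1\}^m\to\{0,1\}$. Then there are $f$ and $C$ such that*

1. *$C$ accepts at least $2/3$ of all strings, but no output of $G^f$, and*
2. *$A^C$ computes $f$ at no input.*

The test $C$ will reject the outputs of $G^f$. To hide them, it will also reject all strings that are likely to be outputs given certain information about $f$, in the spirit of the heavy queries of [IR89]. Different inputs $x$ need different amounts of information to be withheld, so we arrange the queries of $G$ in levels.

*Proof.* Put
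$$\rho=\frac{1+\gamma/2}{1+\gamma},\qquad\delta=\frac1{24t^2}.$$
Let $r$ be the least integer with $\rho^rt<1$, and let $I=4tr$. Then $r=O(\log t)$. If $c_1$ is large enough, we have
$$t(1+1/\delta)^{r+1}\le2^m/3,\qquad(I+1)^r\le2^{\gamma n/4},\qquad2r\,2^{-\gamma n/4}\le1/4.\tag{3}$$

Choose $f$ uniformly at random. Let $X(f)$ be the set of queries of $G^f$, and let $Y_0(f)$ be its set of outputs. A *labeling* $\lambda$ specifies, for every $f$, a map $\lambda_f:X(f)\to\{0,\dots,r\}$. Given a labeling, define for $e=0,\dots,r$
$$\begin{aligned}
Z_e(f)&=\{(x,\lambda_f(x)):x\in X(f),\ \lambda_f(x)\ge e\},\\
H_e(f)&=\{y:\Pr_{f'}(y\in Y_e(f')\mid Z_e(f')=Z_e(f))\ge\delta\},\\
Y_{e+1}(f)&=Y_e(f)\cup H_e(f).
\end{aligned}$$
Let $C_f$ reject exactly the strings in $Y_{r+1}(f)$. Since $|H_e(f)|\le\max_{f'}|Y_e(f')|/\delta$, the first inequality of (3) shows that $C_f$ satisfies statement 1.

Let $C_{f,e}$ reject exactly the strings in $H_e(f)\cup\dots\cup H_r(f)$. Since $Z_e(f)$ determines $Z_{e'}(f)$ for all $e'\ge e$, it determines $C_{f,e}$. Call a query $x\in X(f)$ with label $e$ *exposed* if $A$, on input $x$ and with oracle $C_{f,e}$, outputs $f(x)$ with probability greater than $1/2$.

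**Claim 3.** *For every labeling, with probability at least $3/4$ over $f$, every $x\in X(f)$ at which $A^{C_f}$ computes $f$ is exposed.*

*Proof.* For a query $x$ with label $e$, let $d(f,x)$ be the probability, over the coins of $A$, that its runs on $x$ with oracles $C_f$ and $C_{f,e}$ differ. These oracles can disagree only on $Y_e(f)\setminus H_e(f)$.

Condition on $Z_e(f)$. This fixes the set of strings $x$ with label $e$, the set $H_e(f)$, and the oracle $C_{f,e}$. For fixed $x$ and fixed coins, it thus fixes the queries that $A$ asks of $C_{f,e}$. By the definition of $H_e$, each of them lies in $Y_e(f)\setminus H_e(f)$ with conditional probability less than $\delta$. Hence the conditional expectation of $d(f,x)$ is at most $t\delta$.

Summing over all labels and queries, the expectation of $\sum_{x\in X(f)}d(f,x)$ is at most $t^2\delta=1/24$. With probability at least $3/4$ this sum is less than $1/6$. The claim follows because $2/3-1/6=1/2$. □

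Define labelings $\lambda^0,\dots,\lambda^I$ as follows. In $\lambda^0$ all labels are $0$. To obtain $\lambda^{i+1}$, raise by one, for every $f$, the label of each query that is exposed under $\lambda^i$ and has label less than $r$.

**Claim 4.** *With probability at least $3/4$ over $f$, no query has label $r$ under $\lambda^I$.*

*Proof.* Let $X_e(f)$ be the set of queries whose label under $\lambda^I$ is at least $e$. Fix $e<r$. The *record* of $f$ consists of the set $X_e(f)$ and, for each of its elements, the steps at which its label was raised. By (3), the number of records with $N$ elements is at most
$$\big(2^n(I+1)^r\big)^N\le2^{(1+\gamma/4)nN}.$$

Labels never decrease. The record therefore determines $Z_e(f)$, and hence $C_{f,e}$, under each of the labelings $\lambda^i$. It also determines $X_{e+1}(f)$ and, for each $x$ in this set, the step at which $x$ was raised from $e$ to $e+1$. At that step $x$ was exposed, so $f(x)$ is the unique majority output of $A$ on $x$ with the corresponding oracle $C_{f,e}$. Thus the record determines $f$ on $X_{e+1}(f)$.

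Consequently, a record with $|X_e|=N$ and $|X_{e+1}|\ge\rho N$ occurs with probability at most $2^{-k\rho N}\le2^{-(1+\gamma/2)nN}$. This gives
$$\Pr\big(|X_{e+1}(f)|>\rho|X_e(f)|\big)\le\sum_{N\ge1}2^{-\gamma nN/4}\le2\cdot2^{-\gamma n/4}.$$
By (3), with probability at least $3/4$ this happens for no $e<r$. In that case $|X_r(f)|\le\rho^rt<1$. □

For each $f$, at most $tr$ of the $I=4tr$ steps change a label. So there is an $i<I$ such that $\lambda^{i+1}_f=\lambda^i_f$ with probability at least $3/4$. Choose an $f$ for which this event, the event of Claim 4, and the event of Claim 3 for $\lambda^i$ all occur. Let $C$ be the test $C_f$ defined by $\lambda^i$.

No query has label $r$ and no label is raised in step $i$, so no query is exposed under $\lambda^i$. Hence $A^C$ computes $f$ at no $x\in X(f)$. Finally, for each $x\notin X(f)$, replace $f(x)$ by a string that $A^C(x)$ outputs with probability less than $2/3$. This does not affect the run of $G$, and both statements hold for the modified function and $C$. □
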